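# Limit Cycles and Arbitrary Flows in the Kernel Recursion of Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier Neural Operators (FNOs) at initialization are usually studied through the fixed points of a layerwise kernel recursion. Its parameter is the spectral profile, the weight variance at each frequency. We ask whether the recursion has to approach a fixed point at all, and show that it can instead follow essentially any smooth dynamics. Once the truncation frequency is large enough, any nowhere vanishing vector field on a closed manifold is reproduced, to any prescribed $C^1$ accuracy, on an attracting invariant manifold of the recursion. Only the profile is adjusted. It is the same in every layer, can be varied in an open set, and can be arbitrarily close to the standard critical profile. The result covers $\tanh$ and a broad class of smooth activations, with or without biases and residual connections. For $\tanh$ with $k_{\max}=16$, profiles arbitrarily close to the unit step already make the power spectrum oscillate forever on an open set of inputs. For bounded activations without residual connections, networks of finite width follow these motions up to a depth exponential in the width.

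## 1 Introduction

### 1.1 Fourier Neural Operator

A Fourier layer multiplies each retained mode of its input by a separate matrix and then applies a pointwise activation (Li et al., 2021). Wide random networks of such layers converge to Gaussian processes (de Souza et al., 2025). Koshizuka et al. (2024) derived the covariance recursion for equal variances on all retained modes, and located the edge of chaos by linearizing at a spatially constant fixed point. Kim (2025) allowed an arbitrary spectral profile $C(f)$, formulated criticality conditions for it, and proposed calibrating it at a chosen layer. With a whole function available for tuning, it is natural to ask which behaviors in depth a profile can produce.

### 1.2 Effective Field Theory and the Flow in Depth

The effective theory of deep networks treats the kernel recursion as a renormalization flow and classifies initializations by its fixed points (Poole et al., 2016; Schoenholz et al., 2017; Roberts et al., 2022). In a fully connected $\tanh$ network, the kernel of one input is a number iterated by a bounded increasing map, so it converges. Hayou et al. (2019) and Combette et al. (2026) study fixed points for wider classes of activations, and Xiao et al. (2018) treat convolutional networks. In an FNO, the kernel of one input is a power spectrum whose entries are coupled by the activation. We know of no earlier example in which this spectrum stays bounded without converging.

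### 1.3 Contributions

We prove that arbitrary nonsingular flows occur next to the critical profile (Theorem 1). Consequently the kernel can have any number of attractors, or be chaotic. This differs from the familiar chaotic phase, in which two inputs decorrelate while the kernel converges: here the ensemble average is itself chaotic. We also construct a limit cycle at $k_{\max}=16$, the cutoff of the kernel experiments of Kim (2025) (Theorem 2), and pass to finite width (Theorem 3).

The strategy of realizing vector fields on invariant manifolds comes from parabolic equations (Poláčik, 1992; Vakulenko, 2000). There, Fiedler and Poláčik (1990) showed that a single nonlocal term can make a gradient system complicated. Our use of an averaged one-form together with Nash's embedding theorem follows Tao (2017). In the present problem the nonlinearity is fixed, and only a nearly constant positive multiplier can be chosen. The two new steps are that this multiplier controls every even Taylor coefficient of an effective potential, and that the resulting constrained gradient systems contain every nonsingular flow.

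## 2 Preliminaries

### 2.1 Neural Operator

Positions are $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\int$ without limits denotes the mean over $\mathbb T$.

**Definition 1.** For an input $u\in L^2(\mathbb T;\mathbb R^{n^{(0)}})$, the pre-activations of an FNO of width $n^{(l)}=n$, $l\ge1$, are
$$
\mathcal Z^{(1)}=\mathcal R^{(1)}u+b^{(1)},\qquad
\mathcal Z^{(l+1)}=\mathcal R^{(l+1)}\sigma(\mathcal Z^{(l)})+b^{(l+1)}+\sqrt\gamma\,\mathcal Z^{(l)},\qquad 0\le\gamma<1 .
$$

**Modeling assumptions and scope.**

**(A1) Fourier layers.** $\mathcal R^{(l)}$ multiplies the Fourier coefficient at $f$ by a matrix $R^{(l)}(f)=\overline{R^{(l)}(-f)}$, which vanishes for $|f|>k_{\max}$.

**(A2) Gaussian initialization.** For $0\le f\le k_{\max}$ the entries are independent centered Gaussians of variance $C(f)/n^{(l-1)}$, with $C(f)>0$. They are real for $f=0$ and circular complex otherwise. Biases are constant in space, with independent $N(0,C_b)$ entries. We allow $C_b=0$.

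**(A3) Smooth activation.** $\sigma$ is smooth and not affine, and each of its derivatives grows at most polynomially.

We omit linear lift and projection layers, which only rescale the kernel at infinite width when they have no bias. ReLU is outside the present scope.

### 2.2 Attracting Manifolds

A closed submanifold $M\subset\mathbb R^d$ is *normally attracting* for a map $G$ if $G$ restricts to a diffeomorphism of $M$ and, for some $j\ge1$, at every point of $M$,
$$
\big\|\mathrm dG^j|_{\mathbb R^d/TM}\big\|\cdot\max\big(1,\|(\mathrm dG^j|_{TM})^{-1}\|\big)<1 .
$$
Such a manifold attracts a neighborhood of itself. For a flow, the definition refers to the time-one map. We use the persistence theorem of Hirsch et al. (1977); for noninvertible systems see Bates et al. (1998) and Berger (2010).

**Proposition 1 (Persistence).** Let $M$ be normally attracting for a smooth map $G_0$. Let $\mathcal U$ be a compact neighborhood of $M$ with $G_0(\mathcal U)\subset\operatorname{int}\mathcal U$ and $\bigcap_jG_0^j(\mathcal U)=M$. If $G$ is sufficiently $C^1$-close to $G_0$ on $\mathcal U$, then $\bigcap_jG^j(\mathcal U)$ is a normally attracting $C^1$ manifold for $G$. It is the image of an embedding of $M$ that tends to the inclusion in $C^1$ as $G\to G_0$.

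## 3 Effective Field Theory near Criticality

### 3.1 Running of Couplings

For a spectrum $K=(K_0,\dots,K_{k_{\max}})$, the covariance function and the variance are
$$
K(\theta)=K_0+2\sum_{f\ge1}K_f\cos f\theta,\qquad \mathsf V(K)=K_0+2\sum_{f\ge1}K_f .
$$
Let $\Phi(V,r)=\mathbb E[\sigma(Z)\sigma(Z')]$, where $Z,Z'$ are centered jointly Gaussian variables with variance $V$ and covariance $r$.

Given the first $l$ layers, the channels of $\mathcal R^{(l+1)}\sigma(\mathcal Z^{(l)})+b^{(l+1)}$ are independent stationary Gaussian fields. Their spectrum is the stochastic metric
$$
\widetilde{\mathcal G}^{(l+1)}_f=\frac{C(f)}n\sum_{j=1}^n\big|\mathcal F(\sigma(\mathcal Z_j^{(l)}))(f)\big|^2+C_b\delta_{f0}.\tag{1}
$$
By the law of large numbers and induction on $l$, the infinite-width kernel satisfies $\mathcal K^{(l+1)}=T_C(\mathcal K^{(l)})$, where
$$
T_C(K)_f=\gamma K_f+C(f)\int\Phi\big(\mathsf V(K),K(\theta)\big)\cos f\theta+C_b\delta_{f0}.\tag{2}
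$$
The initial value is $\mathcal K^{(1)}_f=\widetilde{\mathcal G}^{(1)}_f=C(f)|\hat u(f)|^2/n^{(0)}+C_b\delta_{f0}$. The map $T_C$ preserves nonnegativity of spectra.

Equation (2) is the Gaussian-expectation recursion of Kim (2025, Section 3.2) on the circle, with bias and residual terms included. We do not use the series in Theorem 1 of that paper, whose nonlinear terms carry inverse powers of the width. No such factors occur in (2).

### 3.2 Critical Profiles

Fix $q>0$. For $Z\sim N(0,q)$ put
$$
m_j=\mathbb E[\sigma^{(j)}(Z)^2],\qquad \nu_j=\mathbb E[\sigma^{(j)}(Z)\sigma^{(j+2)}(Z)] .
$$
By (A3), $m_0,m_1,m_2>0$. Gaussian integration by parts shows that $\Phi$ is smooth up to the boundary $r=V$, and that at $(q,q)$
$$
\partial_r^j\Phi=m_j,\qquad \partial_V\partial_r^j\Phi=\nu_j .
$$
We extend $\Phi$ smoothly to a neighborhood of $(q,q)$ (Seeley, 1964). This does not affect $T_C$ on nonnegative spectra.

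**Definition 2.** A profile $C^*$ is *critical* at $q$ if
$$
(1-\gamma)q=C^*(0)m_0+C_b,\qquad C^*(f)=C_\perp:=\frac{1-\gamma}{m_1}\quad(1\le f\le k_{\max}).
$$
Put $a=m_1-(1-\gamma)/C^*(0)$. The critical profile is *regular* if
$$
|1+C^*(0)(a+\nu_0)|<1,\qquad \Delta:=a\nu_1-\nu_0m_2>0.\tag{3}
$$
A profile is *standard* if it is a limit of regular critical profiles with the same $\sigma,\gamma,C_b,k_{\max}$.

At a critical profile, $K^*=(q,0,\dots,0)$ is fixed and every nonzero mode is marginal. The first condition in (3) makes the zero mode stable and implies $a+\nu_0<0$. The second says that adding energy to the nonzero modes lowers their growth rate. The usual initializations are covered, as shown in Appendix A.

**Proposition 2.** Write $\sigma_j=\sigma^{(j)}(0)$. The following step profiles are standard for every $\gamma\in[0,1)$.

1. $C\equiv(1-\gamma)/\sigma_1^2$ with $C_b=0$, whenever $\sigma(0)=0$ and $\sigma_1\sigma_3+\frac34\sigma_2^2<0$. This includes $\tanh$ and $\sin$.
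2. The edge-of-chaos profile $C\equiv(1-\gamma)/m_1$ with $C_b=(1-\gamma)(q-m_0/m_1)$, whenever $C_b\ge0$ and $-2m_1<\nu_0<0$. For $\tanh$ this includes every $q>0$.

### 3.3 Integrating Out the Damped Modes

We keep $D$ *active* frequencies $\mathbf f=(f_1,\dots,f_D)$, which are positive integers, and damp the others slightly. For an integer $J\ge2$ we require
$$
\mathbf n\cdot\mathbf f\ne0\quad\text{for all }\mathbf n\in\mathbb Z^D\text{ with }0<|\mathbf n|_1\le2J,\qquad\quad k_{\max}\ge J\max_if_i.\tag{4}
$$
The shares $p_i=K_{f_i}/\sum_jK_{f_j}$ lie in the open simplex $\Sigma=\{p_i>0,\ \sum_ip_i=1\}$. A function $P$ on $\mathbb R^D$ defines a vector field on $\Sigma$ by
$$
X_P(p)=\nabla P(p)-\big(\mathbf 1\cdot\nabla P(p)\big)\,p,\qquad \mathbf 1=(1,\dots,1).\tag{5}
$$
Appendix B shows that the damped modes can generate any polynomial $P$ that is even in each variable.

**Proposition 3 (Effective recursion).** Assume (4). Let $P(\xi)=\sum_{1\le|\alpha|\le J}P_\alpha\xi^{2\alpha}$, let $\Omega\subset\Sigma$ be a compact domain, and let $\mathcal N$ be a neighborhood of a regular critical profile. There are $\kappa>0$, a Euclidean norm on $\mathbb R^{k_{\max}+1-D}$ and a matrix $A$ with $\|A\|<1$ for which the following holds.

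For each small $\delta>0$ there are a profile $C_\delta\in\mathcal N$ and smooth local coordinates $(p,t,z)$, with $p$ the vector of shares. The set $\mathcal U=\Omega\times[-1,1]\times\{|z|\le1\}$ lies within $O(\delta)$ of $K^*$, and on it $T_{C_\delta}$ takes the form
$$
p'=p+\tau\big(X_P(p)+E_1\big),\qquad t'=t+\kappa\delta(-t+E_2),\qquad z'=Az+E_3.\tag{6}
$$
Here $\tau=\frac12C_\perp\delta^{2J-3/2}$ and $\|E_i\|_{C^1}=O(\sqrt\delta)$. For $C_\delta$ and all sufficiently close profiles, every point with a backward orbit in $\mathcal U$ is a nonnegative spectrum.

The field (5) projects a gradient onto the simplex along $p$, because a change of variance rescales all active modes by the same factor. An orthogonal projection would give another gradient field. The oblique one does not, and this is the source of the results below.

## 4 Results

**Definition 3.** Let $Y$ be a smooth vector field, with flow $\varphi_s$, on a closed Riemannian manifold $M$. A profile $C$ *$\varepsilon$-realizes* $Y$ if there are a $C^1$ embedding $\iota$ of $M$ into the nonnegative spectra and an integer $N\geq1$ such that:

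1. $\mathcal A=\iota(M)$ is normally attracting for $T_C$;
2. $\iota^{-1}\circ T_C^l\circ\iota$ is within $\varepsilon$ of $\varphi_{l/N}$ in $C^1$ for $0\le l\le N$;
3. every point of $\mathcal A$ equals $\mathcal K^{(1)}$ for some input.

The map $u\mapsto\mathcal K^{(1)}$ is continuous. Hence $\mathcal K^{(l)}$ approaches $\mathcal A$ for a nonempty open set of inputs in $L^2$.

### 4.1 Arbitrary Flows

The following theorem and its corollary are proved in Appendix C.

**Theorem 1.** Let $Y$ be a smooth nowhere vanishing vector field on a closed manifold $M$, and let $\varepsilon>0$. There is $k_0=k_0(M,Y,\varepsilon)$ with the following property. For any FNO satisfying (A1)–(A3) with $k_{\max}\ge k_0$, every neighborhood of a standard profile contains a nonempty open set of profiles that $\varepsilon$-realize $Y$.

A field with zeros can be included by passing to $Y\oplus\partial_s$ on $M\times\mathbb T$.

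**Corollary 1.** For large enough $k_{\max}$, each of the following occurs on open sets of profiles arbitrarily close to any standard profile.

1. There are at least $r$ disjoint attracting circles, each reached from an open set of inputs, for any prescribed $r$.
2. There is an attracting manifold on which every orbit of $T_C$ has a positive Lyapunov exponent.

### 4.2 Oscillation with Sixteen Modes

The cutoff provided by Theorem 1 is very large. For a limit cycle, the quartic potential in Appendix D gives a small one.

**Theorem 2.** For the rotation $Y=\partial_s$ of the circle $\mathbb T$, Theorem 1 holds with $k_0=16$ for every $\varepsilon>0$.

In particular, let $\sigma=\tanh$, $C_b=\gamma=0$ and $k_{\max}=16$. Arbitrarily close to $\mathbf 1_{\{|f|\le16\}}$ there is an open set of profiles for each of which, on a nonempty open set of inputs, $\mathcal K^{(l)}$ does not converge. For these profiles, no continuous function of the spectrum decreases strictly under $T_C$ at every point that is not fixed.

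The energy circulates among the frequencies $1$, $5$ and $8$. Their shares follow a closed curve that does not shrink as the profile approaches the step.

### 4.3 Finite Width

The stochastic metric of a single network follows the same motion (Appendix E).

**Theorem 3.** Suppose that $\sigma$ is bounded, $\gamma=0$, and $C$ $\varepsilon$-realizes $Y$. For every $\eta>0$ there are $c>0$ and a nonempty open set of inputs with the following property. For each such input and all $n,L$, with probability at least $1-2(k_{\max}+1)Le^{-cn}$,
$$
\operatorname{dist}(\widetilde{\mathcal G}^{(l)},\mathcal A)<\eta,\qquad
\big|\widetilde{\mathcal G}^{(l+j)}-T_C^j(\widetilde{\mathcal G}^{(l)})\big|<\eta
$$
for all $l\ge1$ and $0\le j\le N$ with $l+j\le L$.

## 5 Conclusion

Once the weight variance depends on frequency, fixed points no longer describe all deep FNOs, even arbitrarily near criticality. The critical profile is a limit of profiles with limit cycles, multiple attractors and chaotic kernels, so closeness to it does not guarantee that the spectrum settles.

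These are existence results. In our constructions the nonconstant part of the signal is small and moves slowly, and the open sets of profiles may be very thin. We make no claim about the exact step profile or about trained networks. It would be useful to know whether the same holds for ReLU, and whether monotone profiles, such as the logistic family of Kim (2025), force convergence.

## A Proof of Proposition 2

For part 1, rescale $\sigma$ and $C$ so that $\sigma_1=1$. The critical profile at $q$ has $C^*(0)=(1-\gamma)q/m_0$, and it tends to the step $1-\gamma$ as $q\downarrow0$. Here $a=m_1-m_0/q$. Taylor expansion gives
$$
a=\tfrac14\sigma_2^2q+O(q^2),\quad \nu_0=(\tfrac12\sigma_2^2+\sigma_3)q+O(q^2),\quad \nu_1=\sigma_3+O(q),\quad m_2=\sigma_2^2+O(q).
$$
Thus $a+\nu_0$ is small and negative, which gives the first condition in (3).

If $\sigma_2\neq0$, then $\Delta=-\sigma_2^2(\frac34\sigma_3+\frac12\sigma_2^2)q+O(q^2)$. This is positive for small $q$ because $\sigma_3<-\frac34\sigma_2^2$.

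If $\sigma_2=0$, then $\sigma_3<0$, and up to $O(q^3)$
$$
m_0/q=1+\sigma_3q+(\tfrac5{12}\sigma_3^2+\tfrac14\sigma_5)q^2,\qquad m_1=1+\sigma_3q+(\tfrac34\sigma_3^2+\tfrac14\sigma_5)q^2 .
$$
Since $m_2=\sigma_3^2q+O(q^2)$, we get $\Delta=-\frac23\sigma_3^3q^2+O(q^3)>0$.

In part 2 we have $a=0$, so (3) follows from $-2m_1<\nu_0<0$. For $\tanh$, $\sigma\sigma''<0$ away from the origin, and $m_1+\nu_0=\mathbb E[Z\sigma(Z)\sigma'(Z)]/q>0$. The Gaussian Poincaré inequality gives $m_0\le qm_1$, so $C_b\ge0$. ∎

## B Proofs for Proposition 3

Call a mode $f\ge1$ *passive* if it is not active. Write $K=(x,y)$, where $x_i=K_{f_i}$ and $y$ collects the zero mode and the passive modes. Thus $K^*=(0,y^*)$.

We keep $C(0)=C^*(0)$ and use the parameters $\lambda_f=(1-\gamma)/C(f)$. For $f\ge1$ their critical value is $m_1$, and on passive modes we always take $\lambda_f>m_1$. By (4), the frequencies $\alpha\cdot\mathbf f$, for multi-indices with $1\le|\alpha|\le J$, are distinct and retained. We abbreviate $\lambda_{\alpha\cdot\mathbf f}$ to $\lambda_\alpha$.

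### B.1 The Effective Potential

We treat the variance as an independent variable $V$ with an auxiliary potential $g(V)=\sum_{j=1}^Jg_j(V-q)^j$. The coefficients $g_j$ are free and are not parameters of the network. Put $\Psi(V,r)=\int_q^r\Phi(V,s)\,ds$ and
$$
S(K,V)=\int\Psi(V,K(\theta))+\frac{C_b}{C(0)}K_0-\frac{\lambda_0}2K_0^2-\sum_{f\ge1}\lambda_fK_f^2-g(V).
$$
For any $g$, at points where $V=\mathsf V(K)$,
$$
T_C(K)_0-K_0=C(0)\,\partial_{K_0}S,\qquad T_C(K)_f-K_f=\tfrac12C(f)\,\partial_{K_f}S\quad(f\ge1).\tag{7}
$$

When $x=0$ and $g_1=0$, the point $(y^*,q)$ is critical for $S$ in $(y,V)$. The Hessian there is block diagonal. It has entries $2(m_1-\lambda_f)$ on the passive modes, and on $(K_0,V)$ it has the block
$$
H=\begin{pmatrix}a&\nu_0\\ \nu_0&-2g_2\end{pmatrix}.
$$
If $a\ne0$, restrict $g_2$ to $(-\infty,-\nu_0^2/(2a))$. If $a=0$, then $\nu_0\ne0$ and we allow every $g_2$. In both cases $H$ is invertible.

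For small $x$ and $g_1$, the implicit function theorem gives a critical point $(\hat y(x),\hat V(x))$, smooth in $x$ and in all parameters. Set
$$
\hat K(x)=(x,\hat y(x)),\qquad W(x)=S(\hat K(x),\hat V(x)).
$$
The linearized equations do not mix frequencies, so $\hat y$ and $\hat V$ have no terms linear in $x$.

**Lemma 1.** The Taylor polynomial of degree $2J$ of $W-W(0)$ has the form $\sum_{1\le|\alpha|\le J}w_\alpha x^{2\alpha}$. At $g_1=0$ one can choose $g_2,\dots,g_J$ and $(\lambda_f)_{f\ge1}$, the latter as close to $m_1$ as desired, so that every $w_\alpha$ vanishes and the matrix $(\partial w_\alpha/\partial\lambda_\beta)_{1\le|\alpha|,|\beta|\le J}$ is invertible.

*Proof.* Put $\zeta_i=x_ie^{\mathrm if_i\theta}$. We claim that every homogeneous Taylor term of $\hat V$, and of the covariance function of $\hat K$, is a linear combination of monomials $\zeta^\alpha\bar\zeta^\beta$.

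The only linear term is $\sum_i(\zeta_i+\bar\zeta_i)$. The critical point equations express each higher term by applying Fourier multipliers, including the mean, to polynomials in the lower terms. A multiplier sends each monomial to a multiple of itself, so the claim follows by induction.

The Taylor terms of $W$ are therefore means of such monomials. A nonzero mean requires $(\alpha-\beta)\cdot\mathbf f=0$. In degrees at most $2J$, (4) then forces $\alpha=\beta$. This proves the first assertion.

Now let $g_1=0$. At second order, the equations for $(K_0,V)$ read
$$
H\binom{\hat K_0-q}{\hat V-q}=-\binom{m_2}{\nu_1}|x|^2 .
$$
Consequently
$$
\hat V-q=v|x|^2+O(|x|^3),\qquad v=\frac{\Delta}{2ag_2+\nu_0^2}\ne0.\tag{8}
$$

Let $2\le|\alpha|\le J$. By (4), the only monomial of frequency $\alpha\cdot\mathbf f$ and degree at most $|\alpha|$ is $\zeta^\alpha$. Hence
$$
\hat K_{\alpha\cdot\mathbf f}=c_\alpha x^\alpha+O(|x|^{|\alpha|+1}).\tag{9}
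$$
Only monomials free of $\bar\zeta$ contribute to $c_\alpha$, and $\hat V-q$ contains none of these. With $c_\beta=1$ for $|\beta|=1$, the equation for this mode gives
$$
(\lambda_\alpha-m_1)c_\alpha=s_\alpha:=[\zeta^\alpha]\sum_{j\ge2}\frac{m_j}{j!}\Big(\sum_{1\le|\beta|<|\alpha|}c_\beta\zeta^\beta\Big)^j,
$$
where $[\zeta^\alpha]$ extracts a coefficient. Since $m_2>0$ and $m_j\ge0$, induction gives $s_\alpha>0$ and $c_\alpha>0$. Moreover, $s_\alpha$ depends only on the $\lambda_\beta$ with $|\beta|<|\alpha|$.

Because $W$ is a critical value,
$$
\partial W/\partial\lambda_\alpha=-\hat K_{\alpha\cdot\mathbf f}^2,\qquad \partial W/\partial g_j=-(\hat V-q)^j.\tag{10}
$$
Fix the passive $\lambda_f$ that are not of the form $\lambda_\alpha$ slightly above $m_1$. Assign *level* $j$ to $g_j$ and to the $\lambda_\alpha$ with $|\alpha|=j$.

Let $|\alpha|=j\ge2$. By (8)–(10), the only parameters of level at least $j$ on which $w_\alpha$ depends are $\lambda_\alpha$ and $g_j$. The two derivatives are $-s_\alpha^2/(\lambda_\alpha-m_1)^2$ and $-(j!/\alpha!)v^j$. Integrating them gives
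$$
w_\alpha=\frac{s_\alpha^2}{\lambda_\alpha-m_1}-\frac{j!}{\alpha!}\,\Gamma_j+r_\alpha.\tag{11}
$$
Here $r_\alpha$ depends only on lower levels, $\Gamma_j=v^jg_j$ for $j\ge3$, and $\Gamma_2$ is a primitive of $v^2$ in $g_2$. By (8), $\Gamma_2\to+\infty$ at the right end of the allowed interval of $g_2$. Thus each $\Gamma_j$ can be made arbitrarily large.

At level one, $w_\alpha=m_1-\lambda_\alpha$, and we take $\lambda_\alpha=m_1$. For $j=2,\dots,J$ in turn, take $\Gamma_j$ large and use (11) to solve $w_\alpha=0$ for each $\lambda_\alpha$ of level $j$. The solutions exceed $m_1$ and tend to $m_1$ as $\Gamma_j\to\infty$. Later choices do not disturb earlier levels. Finally, the Jacobian is triangular with diagonal entries $-c_\alpha^2\ne0$. ∎

### B.2 Choice of the Profile

Fix parameters as in Lemma 1 whose profile lies in the interior of $\mathcal N$. Since $a+\nu_0<0$, the equations
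$$
\Phi(V_s,q_s)-\lambda_0q_s+C_b/C(0)=0,\qquad V_s=q_s+2s
$$
define a smooth curve $(q_s,V_s)$ through $(q,q)$ for small $s$. Its tangent at $s=0$ is $2(-\nu_0,a)/(a+\nu_0)$. For $\mu(s)=\partial_r\Phi(V_s,q_s)$ we obtain
$$
\mu(0)=m_1,\qquad \mu'(0)=\frac{2\Delta}{a+\nu_0}<0 .
$$
Set $\kappa=-C_\perp\mu'(0)>0$.

Given $\delta$, define $g_1=O(\delta)$ by $g'(V_\delta)=\partial_V\Psi(V_\delta,q_\delta)$. The critical point at $x=0$ then has $(\hat K_0,\hat V)=(q_\delta,V_\delta)$ and vanishing passive modes. By Lemma 1 and the implicit function theorem, we can change the $\lambda_\alpha$ by $O(\sqrt\delta)$ so that
$$
w_\alpha=\delta^{2(J-|\alpha|)+1/2}P_\alpha\qquad(1\le|\alpha|\le J).
$$
This defines $C_\delta\in\mathcal N$.

From now on, an estimate $O(\delta^r)$ also holds for each derivative with respect to the rescaled coordinates in use. This follows from Taylor's formula, since all functions depend smoothly on parameters that stay in a compact set. In particular,
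$$
W(\delta\xi)-W(0)=\delta^{2J+1/2}\big(P(\xi)+O(\sqrt\delta)\big).\tag{12}
$$
The coefficient of $x_i^2$ in $W$ is $\mu(\delta)-\lambda_{f_i}$. Hence $\lambda_{f_i}=\mu(\delta)+O(\delta^2)$ and $C_\delta(f_i)=C_\perp+O(\delta)$.

### B.3 The Normal Form

Write $T_{C_\delta}=(T_x,T_y)$, and let $A=\partial_yT_y$ at $K^*$ and $\delta=0$. This matrix is triangular. Its diagonal entries are $1+C(0)(a+\nu_0)$ and, on passive modes, $\gamma+C(f)m_1\in(0,1)$. By (3), $\|A\|<1$ in some Euclidean norm.

For small $x$ and $\delta$, the maps $T_y(x,\cdot)$ are therefore uniform contractions of a fixed ball about $y^*$ into itself. Let $y^\sharp(x)$ be the fixed point, which is smooth in $x$. By (2), its passive entries are $O(|x|^2)$, and its zero mode is $q_s+O(|x|^2)$ with $s=\sum_ix_i$.

We have
$$
\hat V(x)-\mathsf V(\hat K(x))=2\delta-2\sum_ix_i+O(|x|^2).
$$
For $p$ near $\Omega$, this vanishes on a hypersurface $x=\delta h_\delta(p)p$ with $h_\delta=1+O(\delta)$. On this hypersurface (7) applies at $\hat K(x)$. It shows that $\hat y(x)$ is fixed by $T_y(x,\cdot)$, and hence
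$$
\hat y(x)=y^\sharp(x),\qquad T_x(x,y^\sharp(x))_i-x_i=\tfrac12C_\delta(f_i)\,\partial_iW(x).\tag{13}
$$

Introduce coordinates $(p,\bar t,\bar z)$ by
$$
x=\delta\big(h_\delta(p)+\bar t\big)p,\qquad y=y^\sharp(x)+\delta^2\bar z,\qquad |\bar t|\le\tfrac12,\quad|\bar z|\le1 .
$$
Expand (2) in $K(\theta)-K_0$. The passive modes are $O(\delta^2)$. By (4), no sum or difference of two active frequencies is active. The quadratic term therefore contributes only $O(\delta^3)$ to an active mode, and
$$
x_i'-x_i=C_\delta(f_i)\Big(\mu\big(\textstyle\sum_jx_j\big)-\mu(\delta)\Big)x_i+O(\delta^3)=-\kappa\delta\,\bar t\,x_i+O(\delta^3).
$$
Also $\delta^2\bar z'=T_y(x,y)-y^\sharp(x')$, and the linear part of $y^\sharp$ depends only on $\sum_ix_i$. It follows that, for a constant vector $\mathbf b$,
$$
\begin{aligned}
p'&=p+O(\delta^2),\\
\bar t'&=\bar t-\kappa\delta\,\bar t(1+\bar t)+O(\delta^2),\\
\bar z'&=A\bar z+\bar t(1+\bar t)\,\mathbf b+O(\sqrt\delta).
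\end{aligned}\tag{14}
$$

At $\bar t=0$, $\bar z=0$ we know more. By (12) and (13), $y'=y$ and $x'-x=\delta\tau(\nabla P(p)+O(\sqrt\delta))$. There the three remainders in (14) are, respectively,
$$
\tau\big(X_P(p)+O(\sqrt\delta)\big),\qquad O(\tau),\qquad O(\tau/\delta).\tag{15}
$$

Put $\rho=\tau\delta^{-3/2}$, which is $O(\delta)$ since $J\ge2$, and substitute $(\bar t,\bar z)=\rho(t,\tilde z)$. On bounded sets of $(t,\tilde z)$, the remainders in (14) differ from the values (15) by $O(\delta^2\rho)$, $O(\delta^2\rho)$ and $O(\sqrt\delta\rho)$. Therefore
$$
p'=p+\tau\big(X_P+O(\sqrt\delta)\big),\qquad t'=(1-\kappa\delta)t+O(\delta^{3/2}),\qquad \tilde z'=A\tilde z+t\mathbf b+O(\sqrt\delta).
$$
The substitution $z=\tilde z-t(I-A)^{-1}\mathbf b$ gives (6).

Finally, let $(x_{-j},y_{-j})_{j\ge0}$ be a backward orbit in $\mathcal U$. Every $x_{-j}$ is positive. By uniform contraction,
$$
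y_0=\lim_{j\to\infty}T_y(x_{-1},\cdot)\circ\dots\circ T_y(x_{-j},\cdot)(y^*).
$$
Each of these maps preserves nonnegativity, so $y_0\ge0$. The same argument applies to nearby profiles. ∎

## C Proofs for Theorem 1

We first show that fields of the form (5) contain every nonsingular flow.

**Lemma 2.** Let $Y$ be a smooth nowhere vanishing field on a closed manifold $M$. For some $D$ there are an embedding $M\subset\Sigma$ and a smooth function $\tilde P$ on $\mathbb R^D$ such that $X_{\tilde P}=Y$ on $M$ and $M$ is normally attracting for $X_{\tilde P}$.

*Proof.* Let $m=\dim M$. In flow-box coordinates, $YQ,\dots,Y^{m+1}Q$ are $m+1$ independent coordinates of the jet of a function $Q$. By Thom's transversality theorem, there is a smooth $Q$ for which they have no common zero. In particular, $\psi=(YQ)^2$ vanishes identically on no orbit segment. Put
$$
U_0=\int_0^1(1-s)\,\psi\circ\varphi_s\,ds,\qquad \vartheta=\mathrm dU_0+(YQ)\,\mathrm dQ .
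$$
Integration by parts gives $YU_0=-\psi+\int_0^1\psi\circ\varphi_s\,ds$. Hence $\vartheta(Y)=\int_0^1\psi\circ\varphi_s\,ds>0$.

Choose a metric $\mathfrak g$ in which $Y$ is orthogonal to $\ker\vartheta$ and $\mathfrak g(Y,Y)=\vartheta(Y)$. Then $\mathfrak g(Y,\cdot)=\vartheta$.

For a large constant $B$, the form $Be^{-2Q}\mathfrak g-\mathrm dQ^2$ is a Riemannian metric. By Nash (1956), it is induced by a smooth embedding in some $\mathbb R^d$. Apply to each coordinate the injective unit-speed curve
$$
s\mapsto(2d)^{-1/2}\big(e^{\mathrm ics},e^{\mathrm i\sqrt2cs}\big),\qquad c^2=2d/3 .
$$
This gives an embedding $\omega$ of $M$ in the unit sphere of $\mathbb R^{4d}$ that induces the same metric.

The embedding $\jmath=e^Q\omega$ induces $B\mathfrak g$, and $\langle\jmath,\mathrm d\jmath\rangle=e^{2Q}\mathrm dQ$. With $h=Be^{-2Q}YQ$ we obtain
$$
\langle \mathrm d\jmath(Y)-h\jmath,\ \mathrm d\jmath(\cdot)\rangle=B\vartheta-B(YQ)\,\mathrm dQ=B\,\mathrm dU_0.\tag{16}
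$$
Multiplying $\jmath$ by a constant keeps the left side exact. Take $D=4d+1$ and identify $\mathbb R^{4d}$ isometrically with $\mathbf 1^\perp\subset\mathbb R^D$. After shrinking $\jmath$, we may regard $M$ as a submanifold of $\Sigma$ through the coordinate $\bar p=p-\mathbf 1/D$.

By (16), the tangential part of $Y-h\bar p$ is the gradient of a function on $M$. Extend this function to a smooth $U$ on $\mathbf 1^\perp$ whose normal derivative along $M$ is the normal part of $Y-h\bar p$. Extend $h$ smoothly as well. Then $X=\nabla U+h\bar p$ equals $Y$ on $M$.

Subtract $\frac\Lambda2\operatorname{dist}(\cdot,M)^2$ from $U$ near $M$. This leaves $X|_M$ unchanged and multiplies the linearized time-$s$ flow on the normal bundle by $e^{-\Lambda s}$. For large $\Lambda$, $M$ is normally attracting.

Finally, let $\bar\xi$ be the orthogonal projection of $\xi$ onto $\mathbf 1^\perp$, and define
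$$
\tilde P(\xi)=U(\bar\xi)-h(\bar\xi)\,\frac{\mathbf 1\cdot\xi-1}D .
$$
On $\Sigma$ we have $\nabla\tilde P=\nabla U-h\mathbf 1/D$ and $\mathbf 1\cdot\nabla\tilde P=-h$. Thus $X_{\tilde P}=X$. ∎

**Lemma 3.** Let $M\subset\Sigma$ be a smooth normally attracting manifold of a smooth field $X$, and let $\varepsilon>0$. There are a compact neighborhood $\Omega$ of $M$ and $\eta>0$ with the following property. In Proposition 3, if $\|X_P-X\|_{C^1(\Omega)}\le\eta$ and $\delta$ is small, then $C_\delta$ and all sufficiently close profiles $\varepsilon$-realize $X|_M$.

*Proof.* Write $\varphi_s$ for the flow of $X$, and take $j$ as in the definition of normal attraction. Near $M$ and off $M$, the function $\int_0^j\operatorname{dist}(\varphi_sp,M)^2ds$ has negative derivative along $X$. Let $\Omega$ be a small sublevel set. Then $X$ points strictly inward on $\partial\Omega$, and $\bigcap_{s\ge0}\varphi_s(\Omega)=M$. For small $\eta$ and $\delta$, (6) shows that $T=T_{C_\delta}$ maps $\mathcal U$ into its interior.

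Let $N=\lfloor1/\tau\rfloor$. By (6), in the norm $\max(|\mathrm dp|,|\mathrm dt|,|\mathrm dz|)$ we have $\|\mathrm dT\|\le1+O(\tau)$, with a constant depending only on $X$ and $\Omega$. The derivatives of $T^l$ are thus uniformly bounded for $l\le N$.

The first equation in (6) is Euler's scheme for $X$, with an error in the field of $C^1$ size $\eta+O(\sqrt\delta)$. Apply Gronwall's inequality to this equation and to its derivative. For $l\le N$, the $p$-component of $T^l$ is then within $O(\eta)+O(\sqrt\delta)$ of $\varphi_{l/N}(p)$ in $C^1(\mathcal U)$. The first of these constants depends only on $X$ and $\Omega$.

Summing geometric series in the other two equations, the $(t,z)$-components of $T^N$ have $C^1$ norm
$$
O\big((1-\kappa\delta)^N+\|A\|^N+\sqrt\delta\big).
$$
This tends to zero because $N\delta\to\infty$. So $T^N$ is as $C^1$-close as we wish to $G_0(p,t,z)=(\varphi_1(p),0,0)$.

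By Proposition 1,
$$
\mathcal A=\bigcap_iT^{iN}(\mathcal U)=\bigcap_lT^l(\mathcal U)
$$
is a $C^1$ manifold close to $M\times\{0\}$. It is $T$-invariant and normally attracting for $T^N$, hence also for $T$.

Let $\pi$ send $(p,t,z)$ to the point of $M$ nearest to $p$, and put $\iota=(\pi|_{\mathcal A})^{-1}$. Then $\iota^{-1}T^l\iota=\pi T^l\iota$ is within $\varepsilon$ of $\varphi_{l/N}$ for small $\eta$ and $\delta$.

Every point of $\mathcal A$ has a backward orbit in $\mathcal U$, so it is nonnegative. Its zero mode is $q+O(\delta)$, which exceeds $C_b$ by Definition 2. It is therefore the first kernel of an input.

Finally, with the coordinates held fixed, a sufficiently small change of the profile preserves (6) and its error bounds. The argument then applies unchanged. ∎

*Proof of Theorem 1.* Take $X=X_{\tilde P}$ from Lemma 2, and $\Omega,\eta$ from Lemma 3. The map $\xi\mapsto(\xi_1^2,\dots,\xi_D^2)$ is a diffeomorphism of the open orthant. By the Weierstrass theorem, $\tilde P$ can be approximated in $C^2$ near $\Omega$ by a polynomial in $\xi_1^2,\dots,\xi_D^2$. Dropping its constant term gives $P=\sum_{1\le|\alpha|\le J}P_\alpha\xi^{2\alpha}$, with $J\ge2$ and $\|X_P-X\|_{C^1(\Omega)}\le\eta$.

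Set $f_i=(2J+1)^{i-1}$ and $k_0=J(2J+1)^{D-1}$. In any nontrivial relation $\mathbf n\cdot\mathbf f=0$, the first nonzero entry of $\mathbf n$ is divisible by $2J+1$. So (4) holds for $k_{\max}\ge k_0$. Every open neighborhood of a standard profile is a neighborhood of a regular critical one. Proposition 3 and Lemma 3 now give the theorem. ∎

*Proof of Corollary 1.* For part 1, take the rotation on $r$ disjoint circles and a small $\varepsilon$. For part 2, take an Anosov flow, such as the suspension of a hyperbolic toral automorphism. In an adapted metric, its time-one map strictly preserves and uniformly expands a cone field. This property is $C^1$-open, so it holds for $\iota^{-1}T_C^N\iota$ when $\varepsilon$ is small. ∎

## D Proof of Theorem 2

Take $D=3$, $J=2$ and $\mathbf f=(1,5,8)$. The values of $\mathbf n\cdot\mathbf f$ for the 25 vectors with $|\mathbf n|_1\le2$ are $0$ and
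$$
\pm1,\ \pm5,\ \pm8,\ \pm2,\ \pm10,\ \pm16,\ \pm6,\ \pm9,\ \pm13,\ \pm4,\ \pm7,\ \pm3 .
$$
They are distinct, so (4) holds for $k_{\max}\ge16$. For a small parameter $\beta$, let
$$
P=\tfrac72p_1^2-12p_1^4-\tfrac12p_2^4-9p_1^2p_2^2-10p_1^2p_3^2-p_2^2p_3^2+\beta p_1^2\big(p_1^2-\tfrac12p_2^2-\tfrac12p_3^2\big).
$$
Along $X_P$,
$$
\big(\log\tfrac{p_1}{p_3}\big)^{\cdot}=7-28p_1^2-16p_2^2-20p_3^2+\beta(5p_1^2-p_2^2-p_3^2),\qquad
\big(\log\tfrac{p_2}{p_3}\big)^{\cdot}=2p_1^2-2p_3^2 .
$$
Put $p_1/p_3=e^r$ and $p_2/p_3=2e^{s/2}$. Dividing the field by the positive function $p_3^2$ gives
$$
\begin{aligned}
\dot r&=F:=14e^r+28e^{s/2}+28e^{r+s/2}-21e^{2r}-36e^s-13+\beta(5e^{2r}-4e^s-1),\\
\dot s&=G:=4(e^{2r}-1).
\end{aligned}
$$
The origin is an equilibrium, with Jacobian
$$
\begin{pmatrix}10\beta&-8-4\beta\\8&0\end{pmatrix}.
$$
Its eigenvalues cross the imaginary axis transversally at $\pm8\mathrm i$ when $\beta=0$. At that point
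$$
F_{rr}=-42,\quad F_{rs}=14,\quad F_{ss}=-22,\quad F_{rrr}=-126,\quad F_{rss}=7,\quad G_{rr}=16,
$$
and $G$ does not depend on $s$. Formula (3.4.11) of Guckenheimer and Holmes (1983) gives the cubic coefficient of the Hopf normal form as
$$
\frac1{16}\Big(F_{rrr}+F_{rss}+\frac{F_{rs}(F_{rr}+F_{ss})-F_{rr}G_{rr}}8\Big)=-\frac{147}{16}<0 .
$$
The bifurcation is supercritical. For a fixed small $\beta>0$, $X_P$ therefore has a hyperbolic attracting periodic orbit $M$. Multiply $P$ by a positive constant to make the period $2\pi$. Lemma 3 with $X=X_P$ proves the first assertion for every $\varepsilon$.

By Proposition 2, the unit step is standard for $\tanh$. If $\varepsilon<1$, then $T_C^N$ has no fixed point on $\mathcal A$, since it is $\varepsilon$-close to a rotation by angle $1$. A kernel sequence approaching $\mathcal A$ thus cannot converge. Any continuous function attains its minimum over $\mathcal A$ at a point that is not fixed, and it cannot decrease there. ∎

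## E Proof of Theorem 3

Let $\gamma=0$. Given the layers before $l$, the channels of $\mathcal Z^{(l)}$ are independent stationary Gaussian fields with spectrum $\widetilde{\mathcal G}^{(l)}$. By (1), $\widetilde{\mathcal G}^{(l+1)}_f$ is then an average of $n$ independent variables with mean $T_C(\widetilde{\mathcal G}^{(l)})_f$. Each takes values in an interval of length $C(f)\|\sigma\|_\infty^2$.

Fix $\eta'>0$. By Hoeffding's inequality and a union bound, there is $c>0$ such that, with probability at least $1-2(k_{\max}+1)Le^{-cn}$,
$$
\big|\widetilde{\mathcal G}^{(l+1)}-T_C(\widetilde{\mathcal G}^{(l)})\big|<\eta'\qquad\text{for all }l<L.\tag{17}
$$

Take $j$ as in the definition of normal attraction. A small sublevel set $\mathcal V$ of $\sum_{i<j}\operatorname{dist}(T_C^iK,\mathcal A)$ is a compact neighborhood of $\mathcal A$. It lies within $\eta$ of $\mathcal A$ and satisfies $T_C(\mathcal V)\subset\operatorname{int}\mathcal V$. By Definition 3, the inputs with $\mathcal K^{(1)}\in\operatorname{int}\mathcal V$ form a nonempty open set.

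For these inputs and small $\eta'$, (17) keeps $\widetilde{\mathcal G}^{(l)}$ in $\mathcal V$ for all $l\le L$. This is the first bound. Since $T_C$ is uniformly continuous on $\mathcal V$ and $N$ is fixed, decreasing $\eta'$ further gives the second. ∎
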